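# A Short Proof of the Impact of Cascade Length in Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual cascading bandit, an agent displays $K$ items and observes the user's responses up to the first click. Choi, Lee and Oh proved that their algorithm `UCB-CLB` has regret with leading term $\tilde{\mathcal O}(\min\{K\bar p^{K-1},1\}\,d\sqrt T)$, where $\bar p$ is the largest non-click probability. We give a short, self-contained proof of this theorem. A single inequality bounds the regret of a round by the information that the round is expected to collect, and a single determinant bound limits the total information. We also prove the required confidence set directly, by a change of measure. The only concentration result we use is Ville's inequality. The argument improves the lower-order term and allows a parameter ball of any radius $S\ge1$.

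## 1 Introduction

Cascading bandits model a user who reads a ranked list from the top and leaves after clicking [10]. In the contextual version, click probabilities depend on $d$-dimensional features through an unknown parameter [13]. The first regret bounds for this version grew polynomially with the list length $K$. Later work reduced the growth to a logarithm [4, 14, 15].

Choi, Lee and Oh [5] then showed that long lists reduce regret. Their main result, Theorem 5.6, states that under logistic feedback `UCB-CLB` has regret

$$
\tilde{\mathcal O}\left(\min\left\{K\bar p^{K-1}\Big(d\sqrt T+\frac{d^2}{\kappa\underline p}+\frac{d^2}{\kappa}\Big),\ \ d\sqrt T+\frac{d^2}{\kappa}\right\}\right). \tag{1}
$$

Here $\underline p$ and $\bar p$ are the extreme non-click probabilities, and $\kappa$ is a lower bound on the slope of the link function. Theirs is the only proof of (1) that we know of. It treats the two entries of the minimum separately and imports its confidence set from [11, 12, 21]. This suggests a question:

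*Can the whole bound be derived from one elementary estimate for a single round?*

We show that it can. Our contributions are the following.

- We prove (1) for the same algorithm, tuning and assumptions (Corollary 5.6). Both entries of the minimum come from one inequality (Lemma A.2).
- We prove a $\kappa$-free confidence set from first principles (Proposition 5.4). No lemma of [5] is assumed.
- We replace the lower-order terms of (1) by $\bar p^{K-1}d^2/\kappa$ (Theorem 5.5).

**Table 1:** Ingredients of the two proofs.

| | Choi, Lee and Oh [5] | This work |
|---|---|---|
| Regret decompositions | two | one |
| Intermediary parameters | two families | none |
| Elliptical potential lemmas | three | one |
| Gram matrices besides the algorithm's | $V_t$ and $L_t$ | none |
| Confidence set | cited | proved |

## 2 Avoidable Steps in the Existing Analysis

The proof in [5] must overcome two mismatches. First, the algorithm orders its list using slopes at the current estimate, but builds its Gram matrix from slopes at later estimates. The authors connect these through intermediary parameters that minimize the slope over confidence sets. Second, regret involves every displayed item, while the Gram matrix contains only the observed ones. In their $K$-dependent bound, this leads to an importance weight of $1/\underline p$.

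Each mismatch has a direct resolution. The prescribed regularization is so large that the estimate moves by at most $1/2$ during a round. The slopes of an item therefore agree within a factor of two throughout the round, whatever the feedback.

For the second mismatch, let $Q$ be the probability that the displayed list receives no click. The regret of the round is at most $Q$. On the other hand, a user who clicks nothing examines everything, so every item is observed with probability at least $Q$. If $Q$ is kept as a common factor in the regret bound, it supplies both the observation probabilities and the decay in $K$.

## 3 Preliminaries

### 3.1 Notation

Write $\|x\|_H^2=x^\top Hx$, and let $\|x\|$ be the Euclidean norm. Put $\sigma(z)=e^z/(1+e^z)$ and $\sigma_0=1-\sigma$, so that $\dot\sigma=\sigma\sigma_0\le1/4$. Since $|(\log\dot\sigma)'|=|1-2\sigma|\le1$, we have the self-concordance inequality [3]

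$$
\dot\sigma(z')\le e^{|z-z'|}\dot\sigma(z). \tag{2}
$$

In particular, $\dot\sigma(z')\le2\dot\sigma(z)$ when $|z-z'|\le1/2$. For $v\in[0,1]$ we use

$$
e^v\le1+2v,\qquad e^{-v}\le1-v/2,\qquad \log(1+v/2)\ge v/3. \tag{3}
$$

Ville's inequality [20] states that a nonnegative supermartingale starting at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.

### 3.2 Problem Setting

In round $t$, the agent sees features $x_{t,i}\in\mathbb R^d$ for $N\ge K$ items. These may depend on the past. It displays an ordered list $C_t$ of $K$ distinct items. Let $\mathcal H_t$ contain all earlier rounds, the current features and $C_t$.

Given $\mathcal H_t$, the responses $y_{t,i}\in\{0,1\}$ are independent with means $\sigma(x_{t,i}^\top\theta^*)$. The agent observes them in list order, up to and including the first click, or all $K$ if there is no click. Let $O_t$ be the observed items.

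The expected reward of a list and the regret of a round are

$$
f_t(C)=1-\prod_{i\in C}\sigma_0(x_{t,i}^\top\theta^*),\qquad \Delta_t=\max_C f_t(C)-f_t(C_t).
$$

Choi, Lee and Oh define regret as $\mathcal R(T)=\mathbb E\sum_{t\le T}\Delta_t$ and state their theorem with high probability. We prove both a high-probability bound on $\sum_{t\le T}\Delta_t$ and a bound on $\mathcal R(T)$.

## 4 Algorithm

We recall `UCB-CLB` from [5]. Its inputs are a step size $\eta$, a penalty $\lambda$ and radii $\beta_t$. It starts from $H_1=\lambda I_d$ and any $\theta_1\in\Theta=\{\theta:\|\theta\|\le S\}$. The original version has $S=1$.

### 4.1 Online Parameter Estimation

Starting from $(\theta_t,H_t)$, the algorithm processes the observations of round $t$ in order. An observation $(x,y)$ changes $(\theta,H)$ into $(\theta',H')$ by

$$
\begin{aligned}
\tilde H&=H+\eta\,\dot\sigma(x^\top\theta)\,xx^\top,\\
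\theta'&=\operatorname{Proj}_{\tilde H}\big(\theta+\eta\,(y-\sigma(x^\top\theta))\,\tilde H^{-1}x\big),\\
H'&=H+\dot\sigma(x^\top\theta')\,xx^\top.
\end{aligned}\tag{4}
$$

Here $\operatorname{Proj}_{\tilde H}$ is the projection onto $\Theta$ in $\|\cdot\|_{\tilde H}$. It does not increase the distance, in that norm, to any point of $\Theta$. The last pair obtained is $(\theta_{t+1},H_{t+1})$.

### 4.2 Optimistic Selection and Exposure Swapping

The list $C_t$ consists of the $K$ items with the largest indices

$$
u_{t,i}=x_{t,i}^\top\theta_t+\beta_t\|x_{t,i}\|_{H_t^{-1}}.
$$

Its order follows the swapping rule introduced in [4]. Among the selected items, a maximizer of $\dot\sigma(x_{t,i}^\top\theta_t)\|x_{t,i}\|_{H_t^{-1}}$ goes first. A maximizer of $\|x_{t,i}\|_{H_t^{-1}}$ goes second, unless it is already first.

## 5 Regret Analysis

### 5.1 Regularity Condition

**Assumption 5.1.** All features satisfy $\|x_{t,i}\|\le1$, and $\|\theta^*\|\le S$, where $S\ge1$.

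**Definition 5.2.** Let $\bar p$ and $\underline p$ be the supremum and infimum of $\sigma_0(x^\top\theta^*)$ over $\|x\|\le1$. Let $\rho=\min\{K\bar p^{K-1},1\}$.

**Assumption 5.3.** A constant $\kappa>0$ satisfies $\dot\sigma(x_{t,i}^\top\theta)\ge\kappa$ for all $t$, $i$ and $\theta\in\Theta$.

Both assumptions are in force throughout, together with the tuning condition

$$
\eta\ge S+1,\qquad\lambda\ge2\eta K. \tag{5}
$$

Fix $\delta\in(0,1]$ and write $\Lambda_t=d\log(1+t)+\log(2/\delta)$.

### 5.2 Confidence Set

Call a deterministic nondecreasing sequence of radii $(\beta_t)$ *valid* if

$$
\mathbb P\big(\|\theta_t-\theta^*\|_{H_t}\le\beta_t\ \text{ for all }t\le T\big)\ge1-\delta/2. \tag{6}
$$

**Proposition 5.4 (Confidence radius).** *The radii $\beta_t=\sqrt{4S^2\lambda+72\eta^3\Lambda_t}$ are valid, and so is every larger deterministic nondecreasing sequence.*

The proof is in Appendix B.

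### 5.3 Regret Upper Bound

**Theorem 5.5 (Regret of `UCB-CLB`).** *For any valid radii, with probability at least $1-\delta$,*

$$
\sum_{t=1}^T\Delta_t\le15\,\rho\,\beta_T\sqrt{T\Lambda_T}+24\,\bar p^{K-1}\frac{\beta_T^2\Lambda_T}{\kappa}.
$$

**Corollary 5.6 (Theorem 5.6 of [5]).** *Let $S=1$, $d\ge K$, $\eta=\frac12\log2+2$ and $\lambda=\max\{84\sqrt2\,d\eta,K\}$. Use the radii of Proposition 5.4, or any other valid radii with $\beta_T=\tilde{\mathcal O}(\sqrt d)$. With probability at least $1-\delta$,*

$$
\sum_{t=1}^T\Delta_t=\tilde{\mathcal O}\Big(\min\{K\bar p^{K-1},1\}\,d\sqrt T+\bar p^{K-1}\frac{d^2}{\kappa}\Big),
$$

*and hence (1) holds. For $\delta=1/T$, the same bound holds for $\mathcal R(T)$.*

Both results are proved in Appendix A.

**Discussion of Theorem 5.5.** The radius in [5] is specified only by its order and its coverage property, so Corollary 5.6 includes that choice, taken at level $\delta/2$. Compared with the first entry of (1), our lower-order term saves a factor $K/\underline p$.

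We allow general $S$ because the absence of $\kappa$ from the leading term matters when $S$ is large. The quantity $1/\kappa$ can grow exponentially in $S$. With equality in (5), our radius grows only polynomially. When $S=1$, an even shorter argument removes the lower-order term entirely (Appendix A.3).

**Remark 1 (Comparison to earlier regret analyses).** Optimism and the determinant potential follow [1], and the form with several observations per round appears in [17]. Converting observation probabilities into expected observed sums, and the variance-weighted Cauchy–Schwarz step, come from Liu et al. [14, 15]. Both are also used in [5]. Rounds with wide confidence intervals are singled out by the warm-up rules of [7, 12, 19], whereas we make that distinction only in the analysis. Comparing one-round regret with expected information is in the spirit of [18], and the stability of one mirror descent step is standard [16]. The simplification comes from combining these tools with the two observations of Section 2.

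**Remark 2 (Comparison to earlier confidence bounds).** Applying Ville's inequality to likelihood ratios is classical; see [6]. For the estimator (4), Lee and Oh [12] and Zhang et al. [22] apply it to a Gaussian mixture predictor, whose loss must then be compared with that of the iterates. We use the iterate itself as the predictor and absorb the squared gradient into the same supermartingale. The projection step follows the analysis of the online Newton method [9]. The quadratic bound (12) is from [2], building on [3, 8], and we reprove it.

## 6 Conclusion

The regret bound of `UCB-CLB` follows from the slow movement of its estimate and from the fact that the no-click probability both limits regret and guarantees feedback. These two facts reduce the analysis to one round and one determinant. We have not revisited the separate lower bound or the linear-model variant in [5].

## References

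[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] M. Abeille, L. Faury, and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.

[3] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

[4] H. Choi, R. Udwani, and M. Oh. Cascading contextual assortment bandits. *NeurIPS*, 2023.

[5] H. Choi, J. Lee, and M. Oh. True impact of cascade length in contextual cascading bandits. *NeurIPS*, 2025.

[6] E. Clerico, H. Flynn, W. Kotłowski, and G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.

[7] L. Faury, M. Abeille, K.-S. Jun, and C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*, 2022.

[8] L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

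[9] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[10] B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.

[11] J. Lee and M. Oh. Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*, 2024.

[12] J. Lee and M. Oh. Improved online confidence bounds for multinomial logistic bandits. *ICML*, 2025.

[13] S. Li, B. Wang, S. Zhang, and W. Chen. Contextual combinatorial cascading bandits. *ICML*, 2016.

[14] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. *ICML*, 2023.

[15] X. Liu, X. Dai, X. Wang, M. Hajiesmaili, and J. C. S. Lui. Combinatorial logistic bandits. arXiv:2410.17075, 2024.

[16] F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

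[17] L. Qin, S. Chen, and X. Zhu. Contextual combinatorial bandit and its application on diversified online recommendation. *SDM*, 2014.

[18] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

[19] A. Sawarni, N. Das, S. Barman, and G. Sinha. Generalized linear bandits with limited adaptivity. *NeurIPS*, 2024.

[20] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[21] Y.-J. Zhang and M. Sugiyama. Online (multinomial) logistic bandit: Improved regret and constant computation cost. *NeurIPS*, 2023.

[22] Y.-J. Zhang, S.-A. Xu, P. Zhao, and M. Sugiyama. Generalized linear bandits: Almost optimal regret with one-pass update. *NeurIPS*, 2025.

## A Regret Upper Bound of UCB-CLB

### A.1 Proof of Theorem 5.5 and Corollary 5.6

Define the information collected in round $t$, and its conditional mean, by

$$
G_t=\sum_{i\in O_t}\dot\sigma(x_{t,i}^\top\theta_t)\,\|x_{t,i}\|_{H_t^{-1}}^2,\qquad I_t=\mathbb E[G_t\mid\mathcal H_t].
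$$

We need two lemmas, proved in Appendix A.2.

**Lemma A.1 (Drift and total information).** *The following hold on every sample path.*

*(a) Each update (4) satisfies $\|\theta'-\theta\|_{\tilde H}\le\eta\|x\|_{\tilde H^{-1}}$. Any two iterates of one round, including $\theta_t$ and $\theta_{t+1}$, are within Euclidean distance $1/2$.*

*(b) For all $t$, we have $G_t\le1$ and $\sum_{\tau\le t}G_\tau\le3d\log(1+t)$.*

**Lemma A.2 (Regret of one round).** *If $\|\theta_t-\theta^*\|_{H_t}\le\beta_t$, then*

$$
\Delta_t\le6\rho\,\beta_t\sqrt{I_t}+\frac{4\bar p^{K-1}}{\kappa}\,\beta_t^2I_t.
$$

*Proof of Theorem 5.5.* Since $0\le G_t\le1$, (3) gives

$$
\mathbb E[e^{-G_t}\mid\mathcal H_t]\le1-I_t/2\le e^{-I_t/2}.
$$

Thus $\exp\big(\sum_{\tau\le t}(I_\tau/2-G_\tau)\big)$ is a supermartingale. By Ville's inequality and Lemma A.1(b), with probability at least $1-\delta/2$,

$$
\sum_{t\le T}I_t\le2\sum_{t\le T}G_t+2\log(2/\delta)\le6\Lambda_T.
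$$

Intersect this event with the event in (6), and sum Lemma A.2 over $t$. Cauchy–Schwarz gives $\sum_{t\le T}\sqrt{I_t}\le\sqrt{6T\Lambda_T}$, and $6\sqrt6<15$. ∎

*Proof of Corollary 5.6.* Since $d\ge K$, the stated tuning satisfies (5) and $\lambda=\mathcal O(d)$. Proposition 5.4 therefore gives valid radii with $\beta_T=\tilde{\mathcal O}(\sqrt d)$. Apply Theorem 5.5. Because $\bar p^{K-1}\le\rho$, the result is $\tilde{\mathcal O}(\rho\,(d\sqrt T+d^2/\kappa))$, which is bounded by each entry of (1).

Finally, $\Delta_t\le1-f_t(C_t)\le\bar p^K$ always. For $\delta=1/T$, the failure event contributes at most $\bar p^K\le\rho$ to $\mathcal R(T)$. ∎

### A.2 Proof of Lemmas for Theorem 5.5

#### A.2.1 Proof of Lemma A.1

(a) The first claim follows from the projection property, since $\theta\in\Theta$ and $|y-\sigma(x^\top\theta)|\le1$. As $\tilde H\succeq\lambda I_d$, it implies $\|\theta'-\theta\|\le\eta/\lambda$. A round has at most $K$ updates, and $K\eta/\lambda\le1/2$ by (5).

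(b) First, $G_t\le K/(4\lambda)\le1$. By (a) and (2),

$$
H_{t+1}\succeq H_t+\frac12\sum_{i\in O_t}\dot\sigma(x_{t,i}^\top\theta_t)\,x_{t,i}x_{t,i}^\top.
$$

Since $\det(I_d+A)\ge1+\operatorname{trace}A$ for $A\succeq0$, this gives $\det H_{t+1}\ge(1+G_t/2)\det H_t$. Also,

$$
\operatorname{trace}H_{t+1}\le d\lambda+tK/4\le d\lambda(1+t).
$$

By (3) and the AM–GM inequality,

$$
\frac13\sum_{\tau\le t}G_\tau\le\log\frac{\det H_{t+1}}{\lambda^d}\le d\log(1+t). \qquad ∎
$$

#### A.2.2 Proof of Lemma A.2

Fix $t$, and let $x_k$ be the feature in position $k$ of $C_t$. Write

$$
z_k=x_k^\top\theta^*,\quad p_k=\sigma(z_k),\quad q_k=1-p_k,\quad a_k=\dot\sigma(x_k^\top\theta_t),\quad w_k=\beta_t\|x_k\|_{H_t^{-1}}.
$$

There is no click with probability $Q=\prod_kq_k$. Position $k$ is observed with probability $\pi_k=\prod_{l<k}q_l$, so

$$
\beta_t^2I_t=\sum_k\pi_ka_kw_k^2. \tag{7}
$$

By hypothesis, $|x^\top(\theta_t-\theta^*)|\le\beta_t\|x\|_{H_t^{-1}}$ for every $x$. Thus $u_{t,i}\ge x_{t,i}^\top\theta^*$ for every item, and the index in position $k$ is at most $z_k+2w_k$. Since $C_t$ minimizes $\prod_{i\in C}\sigma_0(u_{t,i})$,

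$$
\Delta_t\le Q-\prod_{i\in C_t}\sigma_0(u_{t,i})\le Q-\prod_k\sigma_0(z_k+2w_k). \tag{8}
$$

**Case 1: some width exceeds $1/2$.** By the swapping rule, $w_j>1/2$ for some position $j\le2$. For this position, $Q\le\bar p^{K-1}\pi_j$ and $4a_jw_j^2\ge\kappa$. By (7),

$$
\Delta_t\le Q\le\frac{4\bar p^{K-1}}{\kappa}\,\pi_ja_jw_j^2\le\frac{4\bar p^{K-1}}{\kappa}\,\beta_t^2I_t.
$$

**Case 2: all widths are at most $1/2$.** The formula for $\sigma_0$ and (3) give

$$
\sigma_0(z_k+2w_k)=\frac{q_k}{1+p_k(e^{2w_k}-1)}\ge\frac{q_k}{1+4p_kw_k}\ge q_ke^{-4p_kw_k}.
$$

Substituting into (8),

$$
\Delta_t\le Q\big(1-e^{-4\sum_kp_kw_k}\big)\le4W,\qquad\text{where } W=\sum_kQp_kw_k.
$$

We bound $W$ in two ways. Both use $p_kq_k=\dot\sigma(z_k)\le2a_k$, which follows from (2).

First, $Q\le\bar p^{K-1}q_k$, and the swapping rule gives $a_kw_k\le a_1w_1$. Since $a_1\le1/4$ and $\pi_1=1$,

$$
W\le2K\bar p^{K-1}a_1w_1\le K\bar p^{K-1}\sqrt{a_1w_1^2}\le K\bar p^{K-1}\beta_t\sqrt{I_t}.
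$$

Second, $Q\le\pi_kq_k$ and $\sum_kQp_k\le\sum_k\pi_kp_k=1-Q\le1$. By Cauchy–Schwarz,

$$
W^2\le\sum_kQp_kw_k^2\le\sum_k\pi_kp_kq_kw_k^2\le2\beta_t^2I_t.
$$

Together these give $\Delta_t\le4\sqrt2\,\rho\beta_t\sqrt{I_t}\le6\rho\beta_t\sqrt{I_t}$. ∎

### A.3 A Shortcut for the Unit Ball

This subsection is not needed for Theorem 5.5. It shows that when $S=1$, as in [5], both the case distinction and the supermartingale of Appendix A.1 can be skipped.

Work on the event in (6). We have $a_k\ge\dot\sigma(1)>3/16$. The first position is always observed, so

$$
w_k\le\tfrac{16}3a_kw_k\le\tfrac{16}3a_1w_1\le\tfrac83\beta_t\sqrt{G_t}.
$$

Every factor in the products of (8) is at most $\bar p$, and $\sigma_0$ is $\frac14$-Lipschitz. Replacing the factors one at a time gives

$$
\Delta_t\le\bar p^{K-1}\sum_k\frac{w_k}2\le\tfrac43K\bar p^{K-1}\beta_t\sqrt{G_t}.
$$

Moreover, $\bar p\le\sigma(1)<3/4$ and $K(3/4)^{K-1}<2$, so $K\bar p^{K-1}\le2\rho$. Cauchy–Schwarz and Lemma A.1(b) yield

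$$
\sum_{t\le T}\Delta_t\le5\rho\,\beta_T\sqrt{T\Lambda_T}.
$$

## B Confidence Set: Proof of Proposition 5.4

This proof uses Lemma A.1, which holds on every sample path and for any radii.

**One update.** Consider an update (4), and set

$$
m=x^\top\theta,\quad a=\dot\sigma(m),\quad g=x^\top(\theta-\theta^*),\quad D=\|\theta-\theta^*\|_H^2.
$$

Let $a',g',D'$ be the same quantities for $(\theta',H')$. Put $\xi=y-\sigma(m)$ and $\nu=\|x\|_{\tilde H^{-1}}^2$.

We have $|g|,|g'|\le2S$, and Lemma A.1(a) gives $|g'-g|\le\eta\nu\le1/2$. Using (2), (3) and $\eta\ge2$, we obtain

$$
|g^2-g'^2|\le4S\eta\nu,\qquad a'-a\le2\eta\nu a,\qquad0\le\eta a-a'\le\eta a. \tag{9}
$$

The projection does not increase the $\tilde H$-distance to $\theta^*$. Expanding the squared distances gives

$$
D'+(\eta a-a')g'^2\le D+\eta ag^2+2\eta\xi g+\eta^2\xi^2\nu. \tag{10}
$$

Rearranging (10) and applying (9), with $S\le\eta$,

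$$
\begin{aligned}
D'-D&\le2\eta\xi g+ag^2+\eta^2\xi^2\nu+(\eta a-a')(g^2-g'^2)+(a'-a)g^2\\
&\le2\eta\xi g+ag^2+\eta^2\xi^2\nu+12S\eta^2a\nu.
\end{aligned}\tag{11}
$$

**Change of measure.** Let $P_v$ be the Bernoulli law with mean $\sigma(v)$, so that the true law of $y$ is $P_{m-g}$. The first two derivatives of $v\mapsto\log P_v(y)$ are $y-\sigma(v)$ and $-\dot\sigma(v)$. By (2), for $s\in[0,1)$,

$$
\dot\sigma(m-sg)\ge ae^{-s|g|}\ge a(1-s)^{|g|}.
$$

Taylor's formula and $2+|g|\le2\eta$ now give

$$
\log\frac{P_m(y)}{P_{m-g}(y)}=\xi g+g^2\!\int_0^1(1-s)\,\dot\sigma(m-sg)\,ds\ge\xi g+\frac{ag^2}{2+|g|}\ge\xi g+\frac{ag^2}{2\eta}. \tag{12}
$$

Define

$$
Z=\frac{P_m(y)}{P_{m-g}(y)}\exp\Big(\frac{\eta\nu\xi^2}2-\eta a\nu\Big).
$$

By (11), (12) and $12S+2\le12\eta$,

$$
D'-D\le2\eta\log Z+12\eta^3a\nu. \tag{13}
$$

The likelihood ratio changes the law of $y$ to $P_m$, under which $\mathbb E\xi^2=a$. Hence, by (3),

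$$
\mathbb E_{y\sim P_{m-g}}Z=e^{-\eta a\nu}\,\mathbb E_{y\sim P_m}e^{\eta\nu\xi^2/2}\le e^{-\eta a\nu}(1+\eta a\nu)\le1. \tag{14}
$$

**Summation.** Order the pairs (round $t$, position $k$) chronologically, and put $Z=1$ at unobserved positions. Condition on $\mathcal H_t$ and the responses observed before position $k$. This determines whether position $k$ is observed. If it is, then $m,g,a,\nu$ are also determined, and $y$ has law $P_{m-g}$ by conditional independence.

By (14), the running product of the $Z$'s is a nonnegative supermartingale. Ville's inequality keeps it below $2/\delta$ at all times with probability at least $1-\delta/2$.

For an update in round $\tau$, Lemma A.1(a), (2) and $\tilde H\succeq H_\tau$ give

$$
a\nu\le2\dot\sigma(x^\top\theta_\tau)\|x\|_{H_\tau^{-1}}^2.
$$

The terms $a\nu$ of that round therefore sum to at most $2G_\tau$. Initially $D\le4S^2\lambda$. Summing (13) and applying Lemma A.1(b), we conclude that on the event above, for every $t$,

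$$
\|\theta_t-\theta^*\|_{H_t}^2\le4S^2\lambda+2\eta\log\frac2\delta+24\eta^3\sum_{\tau<t}G_\tau\le4S^2\lambda+72\eta^3\Lambda_t.
$$

The argument did not use the radii chosen by the algorithm, so larger radii are valid as well. ∎
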